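# How Many Queries Does Generalizable Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can solve each of many similar environments may still be unable to find one policy that works in all of them. Malik, Li and Ravikumar proved an exponential lower bound for this task under *Weak Proximity*, and gave an efficient algorithm for deterministic environments under *Strong Proximity*. We strengthen their lower bound and determine its exponent. For environments with shared deterministic transitions and $A$ actions, we give a formula for the smallest worst case error attainable with $A^L$ queries, up to polynomial factors in the budget. It covers the whole range from Strong to Weak Proximity, and the lower bound holds in feature dimension three. It also answers their question about the cost of a shared policy that is only approximately optimal. For stochastic transitions, we show that the full lower bound persists under exact Strong Proximity, and that efficiency returns if the shared policy is linear.

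## 1 Introduction

A policy trained by reinforcement learning (RL) is often deployed in environments that differ from those seen in training. A standard model of this situation is a distribution over Markov decision processes (MDPs). The agent interacts with samples from the distribution, and must then do well on average, or adapt quickly to a fresh sample.

Malik, Li and Ravikumar [MLR21] showed that this can be hard under very favorable conditions. In their main theorem, the MDPs have horizon $H$ and the same deterministic transitions, and their rewards differ by $\Theta(1/H)$. Each is easy to solve, and one policy is optimal for all of them from the initial state. Even so, finding a $1/4$-optimal policy takes exponentially many queries. They call this kind of similarity Weak Proximity. Strong Proximity asks that the shared policy be $\alpha$-optimal from every state. Under it, they give an efficient algorithm for deterministic transitions with error about $3(\alpha+\beta)H$, where $\beta$ is the accuracy to which a single MDP can be solved.

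These results leave a wide gap. The lower bound needs features of large dimension, and has no matching algorithm. The upper bound is vacuous once $\alpha$ exceeds $1/H$, and [MLR21] ask whether its dependence on $\alpha$ is necessary. Neither result says whether Strong Proximity helps when transitions are stochastic. We therefore ask:

<p align="center"><b>For a given degree of similarity, how many queries does generalization take?</b></p>

**Our Contributions.** For shared deterministic transitions, we prove lower and upper bounds that match up to polynomial factors. Suppose there are $A$ actions, the target error is $\epsilon$, and rewards differ by at most $c/H$ for a constant $c>\epsilon$.

- Under Weak Proximity, the query complexity is $A^{(1-\epsilon/c)H}$. It drops to a polynomial when $c\le\epsilon$.
- Under Strong Proximity with $\alpha+\beta\to0$, it is $A^{(1+o(1))(\alpha+\beta)H/\epsilon}$.

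Both follow from one formula that covers all parameter values, and the lower bound uses three-dimensional features. It extends to Meta RL.

For stochastic transitions, we prove the lower bound $A^{(1-\epsilon/c)H}$ under Strong Proximity with $\alpha=\beta=0$, and this exponent is again optimal. So a policy that is optimal in every state of every MDP need not make generalization easier. If that policy is linear, we give an efficient algorithm, even when the MDPs have unrelated transitions.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A, B and C.

## 2 Related Work

**Average Performance & Meta RL Settings.** Our model is that of [MLR21], which is the closest earlier work. We use two of their ideas. Their Theorem 1 hides a shared optimal path among paths that are optimal for single MDPs. Their Proposition 1 repeats a search problem along the horizon to accumulate the error of a value oracle. Ye et al. [YCWD23] study pre-training without proximity conditions, and bound test time regret and the number of training tasks.

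**Lower Bounds for One MDP.** Exponential lower bounds for policy search in a single MDP are known under several forms of access [DKWY20, KLS25, Li26]. In our instances each single MDP is easy.

**Lookahead & Hindsight Values.** It is known that longer lookahead reduces the effect of an inaccurate value function [SBB18, EGM20]. The average of the optimal values of the individual MDPs is a hindsight value, of the kind studied in [LCK95, S+23]. Our algorithm combines these ideas with forward training [RB10] and the reuse of random trajectories [KMN99]. Its last step uses the argument behind the Simulation Lemma [KS02]. These ingredients are not new. Our contribution on this side is a combination of them that attains the optimal exponent.

## 3 Problem Formulation

**Notation & Preliminaries.** All MDPs share a state space with levels $0,\dots,H-1$, an initial state $s_0$, and actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. An MDP $M$ has transitions $\mathcal T_M$ and rewards $R_M(s,a)\ge0$, and every trajectory earns at most $1$. We write $V^s_M(\pi)$ for the value of policy $\pi$ from state $s$, and $V^{s,\star}_M$ for the optimal value.

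State-action pairs are identified with distinct unit vectors $\phi(s,a)\in\mathbb R^d$. A *linear policy* has a unit vector $\theta_h$ for each level, and plays the action maximizing $\phi(s,a)^T\theta_h$, with ties going to the smallest action. For a distribution $\mathcal D$ over MDPs, let
$$J(\pi)=\mathbb E_{M\sim\mathcal D}\big[V^{s_0}_M(\pi)\big].$$
Let $J^\star$ be its supremum over all policies, and $J_{\rm lin}$ its supremum over linear policies. We assume the usual measurability conditions when the state space is infinite. The remaining definitions in this section are from [MLR21].

### 3.1 Problem Settings

**Average Performance Setting.** The algorithm queries MDPs drawn independently from $\mathcal D$. It returns a possibly stochastic policy $\pi$, which is scored by $J(\pi)$.

**Meta RL Setting.** After training in the same way, the algorithm may query a fresh draw $M_{\rm test}$. Its policy is scored by $V^{s_0}_{M_{\rm test}}(\pi)$.

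**Query Models.** In the Strong Query Model (SQM), draws from $\mathcal D$ are free. One query returns the reward and a next state for any state-action pair of any drawn MDP. In the Weak Query Model (WQM), a draw costs $q_{\mathcal D}$, interaction is by episodes from $s_0$, and each action costs one. SQM can simulate WQM.

### 3.2 Strong & Weak Proximity

**Condition 1 (Similar Rewards & Transitions).** At every state-action pair, any two MDPs in the support of $\mathcal D$ have rewards within $\xi_r$, and transitions within $\xi_{tr}$ in total variation.

**Condition 2 (Weak Proximity).** Condition 1 holds, and some deterministic $\pi^\star$ has $V^{s_0}_M(\pi^\star)\ge V^{s_0,\star}_M-\alpha$ for all $M$ in the support.

**Condition 3 (Strong Proximity).** Condition 1 holds, and some deterministic $\pi^\star$ has $V^{s}_M(\pi^\star)\ge V^{s,\star}_M-\alpha$ for all $M$ in the support and all states $s$.

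We call $\pi^\star$ the *shared policy*. Strong Proximity with $\alpha=1$ is just Condition 1.

### 3.3 Tractability of Individual Optimization

**Property 1 (Strong Individual Optimization, SIO).** The parameters are $k>0$ and $0\le\beta<1/4$.

(a) Each $M$ in the support has a linear policy that is optimal from every state.

(b) There is a known *solver* which, given $M$ and $s$, makes $O(AH^k)$ queries to $M$. It returns a linear policy that is $\beta$-optimal from $s$, together with the value of that policy from $s$.

**Property 2 (Weak Individual Optimization, WIO).** An oracle, given $M$ and $s$, returns a number $\widehat V^s_M\in[V^{s,\star}_M-\beta,\,V^{s,\star}_M]$ at a query cost polynomial in $A,H,d$.

SIO implies WIO, by using the value that the solver reports.

## 4 Main Results

Section 4.1 gives lower bounds under SQM and SIO. Section 4.2 gives algorithms that match them.

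For an integer $1\le L<H$, put $m=\lceil H/L\rceil-1$ and
$$\Delta(L)=\min\Big\{1,\ \ m(\alpha+\beta),\ \ \beta+\xi_r(H-L),\ \ \beta+(m-1)(\alpha+\beta)+\xi_r(H-mL)\Big\}.\tag{1}$$
We show that, for shared deterministic transitions, $\Delta(L)$ is the worst case error at a budget of roughly $A^L$ queries.

### 4.1 Lower Bounds

Each lower bound concerns a *family* of distributions with common states, common features and a common solver. The algorithm may be randomized. It knows the family, but not which member it faces.

**Theorem 1.** *Work under SQM. Fix $1\le L<H$, $k\ge1$, $\xi_r>0$, $\alpha\ge0$ and $0\le\beta<1/4$, and suppose that*
$$N:=\frac{A^{L-3}}{2000\,H^{k+2}}\ \ge\ 1.$$
*There is a family with $d=3$ and shared deterministic transitions such that:*

1. *Each member satisfies Strong Proximity with $(\xi_r,\xi_{tr}=0,\alpha)$ and SIO with $(k,\beta)$.*
2. *In each member, the shared policy is linear, and is exactly optimal from $s_0$ in every MDP, with value $\Delta(L)$. In particular, Weak Proximity holds with suboptimality zero.*
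3. *For every algorithm making at most $N$ queries, there is a member on which its output has $J(\pi)\le1/H$ with probability at least $7/8$.*

The proof is in Appendix A.1. Let us compare this with Theorem 1 of [MLR21], which concerns $\beta=0$, $\xi_r=\Theta(1/H)$ and error $1/4$. That bound is displayed as $\Omega(\min\{A^H,2^d\})$. Its proof takes $A=2$ and $\xi_r\approx2/H$, and hides the shared path among about $2^{H/2}$ subtrees, so it establishes the exponent $H/2$. The display should be read with an unspecified constant in the exponent, since Corollary 3 below rules out the literal bound when $d$ is large.

For the same $\xi_r$ and the same error, our theorem with $\alpha=1$ gives the exponent $7H/8$, which is optimal. It has no $2^d$ term. It also remains exponential under Strong Proximity with any fixed $\alpha\in(0,1]$: for $\xi_r=2/H$ and $L=\lfloor\alpha H/4\rfloor$, we have $\Delta(L)=1$.

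The hard instance has $m$ blocks of length $L$. In each block the agent can win a stake by entering a long key common to all MDPs, or by guessing a short word specific to the current MDP. A solver for one MDP finds the short word quickly, but a policy for all of them needs the keys.

Two further devices make the bound exact. First, a stake is paid in installments of at most $\xi_r$, while later blocks are already under way. Second, the agent may withdraw its guess in exchange for a bonus of at most $\beta$, which it collects only by entering the next key. This allows stakes of $\alpha+\beta$, although from any state the shared policy loses at most $\alpha$ and the solver at most $\beta$.

The same family is hard for Meta RL.

**Corollary 1.** *Consider a Meta RL algorithm that makes at most $N$ queries in total, of which at most $AH^k$ are to $M_{\rm test}$. On some member of the family in Theorem 1, its output has $V^{s_0}_{M_{\rm test}}(\pi)\le1/H$ with probability at least $7/8$.*

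The solver needs only $O(AH^k)$ queries with no training. So training within this budget saves at most a constant factor at test time.

Theorem 1 says nothing when $\alpha=\beta=0$, since deterministic problems are then easy. One stochastic transition restores the full lower bound.

**Theorem 2.** *Work under SQM. Fix $1\le L<H$ and $\xi_r>0$, and suppose that $N':=A^{L-1}/(32H)^4\ge1$. There is a family with $d=3$ such that:*

1. *Each member satisfies Strong Proximity with $(\xi_r,\xi_{tr}=0,\alpha=0)$ and SIO with $k=1$, $\beta=0$.*
2. *In each member, one linear policy is optimal from $s_0$ in every MDP, with value $\min\{1,\xi_r(H-L)\}$.*
3. *For every algorithm making at most $N'$ queries, there is a member on which its output has $J(\pi)\le1/H$ with probability at least $7/8$.*

The proof is in Appendix A.2. It follows that the algorithm of [MLR21] has no general extension to stochastic transitions. A similar bound holds when the transitions vary instead of the rewards.

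**Corollary 2.** *Let $L\le H-2$ and $0<\xi_{tr}\le1$. Theorem 2 also holds with $\xi_r=0$ and this $\xi_{tr}$, with two changes. The value in item 2 is $1-(1-\xi_{tr})^{H-L-1}$. The solver is still exact, but its cost is $O(AH/\xi_{tr})$ in expectation.*

This is proved in Appendix A.3. The corresponding result of [MLR21] assumes only Weak Proximity, and its solver is shown to succeed with high probability.

### 4.2 Upper Bounds

We build a policy $L$ levels at a time, choosing each piece from a class $\Pi$. This class consists either of the linear policies or of the fixed action sequences. We write $\pi\circ\sigma$ for the policy that follows $\pi$ on the levels already fixed, and $\sigma$ afterwards. We set $\widehat V=0$ at level $H$, and replace negative oracle outputs by zero.

> **Algorithm 1: Extend**$(\mathcal D,\pi,h,h')$
>
> 1. Repeat $n$ times:
>    - Draw $M\sim\mathcal D$. Follow $\pi$ on levels below $h$, then play uniformly random actions on levels $h,\dots,h'-1$.
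>    - Let $Y=\sum_{t<h'}R_M(s_t,a_t)+\widehat V_M^{s_{h'}}$. Mark the episode with probability $Y$.
> 2. Choose $\sigma\in\Pi$ to maximize the number of marked episodes in which $a_t=\sigma(s_t)$ for all $h\le t<h'$.
> 3. Return $\pi\circ\sigma$.

When transitions are shared, we can also stop early and complete the policy by solving one randomly drawn MDP. The last three terms of (1) correspond to never stopping, stopping after the first piece, and stopping after piece $m$.

**Theorem 3.** *Work under either query model. Fix $1\le L<H$ and $\eta,\delta\in(0,1)$. In each case below, an algorithm of query cost $A^L\cdot{\rm poly}(q_{\mathcal D},A,H,d,1/\eta,\log(1/\delta))$ achieves the stated guarantee with probability at least $1-\delta$.*

*(a) Assume shared deterministic transitions, Strong Proximity and SIO. Then*
$$J(\pi)\ge J^\star-\Delta(L)-\eta,$$
*and the cost does not depend on $d$.*

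*(b) Assume Condition 1 with $\xi_{tr}=0$, and SIO with $\beta=0$. The transitions may be stochastic. Then*
$$J(\pi)\ge J_{\rm lin}-\xi_r(H-L)-\eta.$$

*(c) Assume WIO, and Strong Proximity with a linear shared policy. The transitions, $\xi_r$ and $\xi_{tr}$ are arbitrary. Then*
$$J(\pi)\ge J_{\rm lin}-m(\alpha+\beta)-\eta.$$
*For shared deterministic transitions, the shared policy need not be linear, and $J_{\rm lin}$ can be replaced by $J^\star$.*

The proof is in Appendix B. Part (a) matches Theorem 1, and part (b) matches Theorem 2. Part (c) matches Theorem 1 at $\xi_r=1$, where $\Delta(L)=\min\{1,m(\alpha+\beta)\}$. Since $m<H/L$, part (c) also improves the error $3(\alpha+\beta)H$ of [MLR21] by a factor of $3L$, at polynomial cost when $L=O(\log_AH)$.

We now translate these bounds into query complexities. Fix constants $\epsilon\in(0,1)$, $c>0$ and $k\ge1$. Consider problems with shared deterministic transitions, $\xi_r=c/H$, $d\ge3$ and SIO. Let $Q\ge1$ be the smallest SQM budget that suffices, in the worst case, to obtain $J(\pi)\ge J^\star-\epsilon$ with probability $1/2$.

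**Corollary 3.** *(a) Under Weak Proximity with $\alpha=\beta=0$,*
$$\log Q=\max\{0,\,1-\epsilon/c\}\,H\log A\ \pm\ O(\log AH).$$
*(b) Under Strong Proximity, if $c>\epsilon$ and $\alpha+\beta\to0$ as $H\to\infty$,*
$$\log Q=(1+o(1))\,\frac{(\alpha+\beta)H}{\epsilon}\log A\ \pm\ O(\log AH).$$

This is proved in Appendix C. For fixed $A$, part (b) shows that generalization is tractable exactly when $\alpha+\beta=O(\log H/H)$. So the term $\alpha H$ in the guarantee of [MLR21] can be improved by a logarithmic factor and no more, which answers their question.

## 5 Discussion

We have determined the exponent of the query complexity for shared deterministic transitions, for every degree of reward variation, policy agreement and solver accuracy. We have also determined it for shared stochastic transitions with an exact solver, measured against the best linear policy. In the stochastic case, agreement on an optimal policy does not lower the exponent, whereas agreement on a linear one makes the problem tractable.

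Some limitations remain. We do not obtain the exact dependence on $\xi_{tr}$, or the joint dependence on $\xi_r$ and $\beta$ for stochastic transitions. Our upper bounds count queries, and maximizing over linear policies in Algorithm 1 may be computationally expensive. Finally, Theorem 2 uses the fact that a returned policy makes no further queries. It does not cover an agent that consults the training MDPs at each state it visits after deployment.

## A Lower Bound Proof Details

### A.1 Proof of Theorem 1 and Corollary 1

**Construction Details.** Write $\xi=\xi_r$, and set
$$K=\lceil32AH^k\rceil,\qquad\ell=\lceil\log_AK\rceil,\qquad\lambda=L-\ell-1.$$
Since $A^\ell\le33A^2H^k$, we have
$$A^\lambda\ge60H^2N,\tag{2}$$
and in particular $\lambda\ge1$.

The states at level $h$ are the words in $\mathcal A^h$, and an action appends a letter. Split the first $mL\le H-1$ letters into $m$ blocks of length $L$. Block $j$ consists, in order, of a *key* $x_j\in\mathcal A^\lambda$, a *guess* $y_j\in\mathcal A^\ell$ and a *switch* $p_j\in\mathcal A$. We say that $p_j=1$ *commits*, and that any other value *passes*.

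We next define the stakes $c_j$ and bonuses $b_j$. Let $c_m=\min\{\alpha,\xi(H-mL)\}$. If $m\ge2$, let
$$c_1=\dots=c_{m-1}=\bar c:=\min\Big\{\alpha+\beta,\ \frac{\xi(H-L)-c_m}{m-1}\Big\}.$$
If $m=1$, let $\bar c=0$. Put $b_0=\beta$, and $b_j=\max\{c_j-\alpha,0\}$ for $j\ge1$. Then $b_0+\sum_jc_j$ is the minimum of the last three terms in (1).

To schedule the payments, define
$$g_j=L+(j-1)\max\{L,\bar c/\xi\},\qquad I_j=[g_j,\ g_j+c_j/\xi),\qquad w_{j,t}=\xi\cdot\big|I_j\cap[t,t+1)\big|.$$
We have $g_j\ge jL$, and $I_j\subseteq[g_j,g_{j+1})$ for $j<m$. The right endpoint of $I_m$ is either $mL+c_m/\xi$ or $L+((m-1)\bar c+c_m)/\xi$, and both are at most $H$. Consecutive $g_j$ are at least one apart, so each $[t,t+1)$ meets at most two of the intervals.

If $b_0+\sum_jc_j>1$, divide all of the $b_j$, $c_j$ and $w_{j,t}$ by this sum. In either case the following hold.

- **(P1)** $b_0+\sum_jc_j=\Delta(L)$.
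- **(P2)** Every $b_j\le\beta$, and $b_m=0$. For $j\ge1$, we have $c_j-\alpha\le b_j\le c_j$.
- **(P3)** $w_{j,t}=0$ for $t<jL$, and $\sum_{t<H}w_{j,t}=c_j$. For each $t$, the sum $\sum_jw_{j,t}$ is at most $\xi$ and has at most two nonzero terms.

Fix a set $Z\subseteq\mathcal A^\ell$ of size $K$. For secret keys $u=(u_1,\dots,u_m)$ and a word $z\in Z$, define the events
$$G_j=\{x_j=u_j\}\cup\{y_j=z,\ p_j=1\}\qquad(1\le j\le m),$$
$$B_0=\{x_1=u_1\},\qquad B_j=\{x_j\ne u_j,\ p_j\ne1,\ x_{j+1}=u_{j+1}\}\quad(1\le j<m),$$
and $B_m=\varnothing$. In the MDP $M_{u,z}$, every action at a state of level $t$ earns
$$\sum_{j=1}^m w_{j,t}\mathbf 1[G_j]\ +\ \mathbf 1[t=H-1]\sum_{j=0}^{m}b_j\mathbf 1[B_j].$$
By (P3) and $mL\le H-1$, this is a function of the state. Let $\mathcal D_u$ be the law of $M_{u,z}$ for uniform $z\in Z$. The family is $\{\mathcal D_u\}_u$.

A complete path earns $\sum_{j=0}^mT_j$, where
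$$T_0=b_0\mathbf 1[B_0],\qquad T_j=c_j\mathbf 1[G_j]+b_j\mathbf 1[B_j]\quad(j\ge1).$$
The events $G_j$ and $B_j$ are disjoint, so $T_j\le c_j$ for $j\ge1$. Hence every path earns at most $\Delta(L)\le1$. Paths through a state $s$ earn the same rewards before $s$, so we may compare values from $s$ by comparing $\sum_jT_j$.

We use three policies.

| Policy | Key $j$ | Guess $j$ | Switch $j$ |
|---|---|---|---|
| $\pi^\star$ | $u_j$ | all zeros | $0$ |
| $\pi_z$ | $u_j$ | $z$ | $1$ if $y_j=z$, otherwise $0$ |
| $\sigma_z$ | all zeros | $z$ | $1$ if $y_j=z$, otherwise $0$ |

Within a key or guess, a policy plays the letter of the listed word at the current position, whatever the earlier letters were. After the last block, all three play $0$.

It remains to define the features. On levels other than switches, let
$$\phi(s,a)=e(a):=(\cos(2\pi a/A),\ \sin(2\pi a/A),\ 0).\tag{3}$$
Then $\theta=e(a)$ selects action $a$. For the switches, assign distinct angles $\omega_y\in[0,2\pi)$ to the words $y\in\mathcal A^\ell$. At switch $j$, let
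$$\phi(s,0)=(0,0,1),\qquad\phi(s,1)=(\cos\omega_{y_j},\sin\omega_{y_j},0),\qquad\phi(s,a)=(0,0,-1)\ \text{ for }a\ge2.$$
The vector $\theta=(0,0,1)$ always selects $0$. Choose $\mu\in(0,1)$ larger than $\cos(\omega_y-\omega_{y'})$ for all $y\ne y'$. Then $\theta\propto(\cos\omega_z,\sin\omega_z,\mu)$ selects $1$ if $y_j=z$, and $0$ otherwise. So all three policies are linear.

These are finitely many strict comparisons. A small perturbation on the sphere therefore makes the features distinct without changing any of them. The features do not depend on $u$ or $z$.

**Verifying Weak Proximity.** Only the events $G_j$ depend on $z$, so (P3) gives Condition 1. From $s_0$, the policy $\pi^\star$ enters every secret key. It earns the maximum $\Delta(L)$ in every $M_{u,z}$.

**Verifying SIO (a).** Take any path $P$ through a state $s$, and let $P'$ be the path that follows $\pi_z$ from $s$. We show that no $T_j$ is smaller on $P'$.

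If $x_j=u_j$ holds on $P$, it holds on $P'$. The same is true of the event $\{y_j=z,\,p_j=1\}$. So $B_0$ and every $G_j$ carry over from $P$ to $P'$.

Now suppose $B_j$ holds on $P$, with $j\ge1$. Then $x_{j+1}=u_{j+1}$ on $P'$. The switch $p_j$ on $P'$ is either inherited from $s$, in which case it passes, or is chosen by $\pi_z$, which commits only if $y_j=z$. So $B_j$ or $G_j$ holds on $P'$, and $T_j\ge b_j$ there. Thus $\pi_z$ is optimal from every state.

**Verifying Strong Proximity.** Compare the paths of $\pi^\star$ and $\pi_z$ from $s$. They have the same keys. So they have the same $T_0$, and the same $T_j$ for every block contained in $s$. Every block that has no letter in $s$ gives $c_j$ on both paths.

At most one block $j$ is started but unfinished in $s$. Its last letter is the switch, so $\pi^\star$ passes there. If $j<m$, it then enters $u_{j+1}$, and so obtains $T_j\ge b_j$. If $j=m$, then $T_j\ge0=b_m$. Its loss is at most $c_j-b_j\le\alpha$.

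**Verifying SIO (b).** The solver first finds $z$. If all $w_{j,t}$ vanish, the MDP does not depend on $z$ and any choice will do. Otherwise fix $j,t$ with $w_{j,t}>0$. For a key $x$, query the $K$ states at level $t$ with $x_j=x$, $y_j\in Z$, $p_j=1$, and all other letters zero.

Only $G_j$ depends on $y_j$. So these rewards are all equal if $x=u_j$, and otherwise have a unique maximum at $y_j=z$. Trying two keys therefore identifies $z$. The solver returns $\sigma_z$, and obtains its value by following it from $s$. The cost is at most $2K+H=O(AH^k)$.

To bound its error, compare the paths of $\sigma_z$ and $\pi_z$ from $s$. They have the same guesses and switches. Let $i$ be the number of complete keys in $s$.

- For $j>i$, both paths have $y_j=z$ and $p_j=1$, so $T_j=c_j$.
- For $j<i$, the keys on which $T_j$ depends lie in $s$, so $T_j$ is the same on both paths.
- For $j=i$, only the bonus can differ.

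The loss is therefore at most $b_i\le\beta$.

**Bounding the Algorithm.** We treat both settings together, with no test queries in the Average Performance setting. Draw $u$ uniformly. Let $z_*$ be an independent uniform element of $Z$, which indexes $M_{\rm test}$.

Define a *null run* of the algorithm, using the same internal randomness and the same indices $z$ for the training MDPs. In the null run, training rewards are computed as though every equality $x_j=u_j$ were false, and all test rewards are zero. We stop it at the query budgets if necessary. The null run is independent of $(u,z_*)$.

The real run coincides with the null run unless one of the following happens in the null run.

1. A queried state contains a key $x_j=u_j$. By (2), this has probability at most $Nm/A^\lambda\le1/60$.
2. A test query at some level $t$ has $y_j=z_*$ for some $j$ with $w_{j,t}>0$. By (P3), this has probability at most $2AH^k/K\le1/16$.

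Let $\pi$ be the output of the null run. The law $\mathbb P_\pi$ of its path does not depend on the MDP, and
$$V^{s_0}_{M_{u,z_*}}(\pi)\le\sum_j\mathbb P_\pi(x_j=u_j)+\sum_jc_j\,\mathbb P_\pi(y_j=z_*).$$
The right side has expectation at most
$$\frac m{A^\lambda}+\frac1K\le\frac1{60H}+\frac1{64H}.$$
The same bound holds for the expectation of $J(\pi)$, which averages the left side over $z_*$. By Markov's inequality, each of the two scores exceeds $1/H$ with probability at most $1/60+1/64$.

So the score of the real run exceeds $1/H$ with probability at most $2/60+1/64+1/16<1/8$. This is an average over $u$, so it holds for some fixed $u$. $\square$

### A.2 Proof of Theorem 2

**Construction Details.** Set $\ell=\lceil3\log_A(32H)\rceil$ and $\lambda=L-\ell$. Then $A^\lambda\ge32HN'$.

States again record the actions taken. The first $\lambda$ actions form a key $x$, and the next $\ell$ form a guess $y$. On entering level $\lambda$, the state also receives a uniformly random *label* $v\in\{0,\dots,2A^\lambda-1\}$, which it keeps. All other transitions are deterministic. We use the features (3) on every level, perturbed to be distinct, so that every fixed action sequence is a linear policy.

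A member of the family is indexed by a key $u\in\mathcal A^\lambda$ and a function $f$ from labels to $\mathcal A^\ell$ with $f(0)=(0,\dots,0)$. Its MDPs are indexed by a uniform $z\in\mathcal A^\ell$. Writing subscripts for the letters of a word, define
$$G=\{x=u\}\ \cup\ \{y_i\in\{z_i,f_i(v)\}\text{ for all }i\le\ell\}.$$
Let $\rho=\min\{1,\xi_r(H-L)\}$. The reward is $\rho\,\mathbf 1[G]/(H-L)$ on each level $t\ge L$, and zero before. Condition 1 is immediate. The linear policy that enters $u$ earns the maximum $\rho$ in every MDP.

**Verifying Strong Proximity.** Let $\pi^\star$ play $f_i(v)$ at position $i$ of the guess, and $0$ elsewhere. If any continuation from a state achieves $G$, then $\pi^\star$ achieves it with certainty. So $\pi^\star$ is optimal from every state, for every $z$.

**Verifying SIO.** By the same argument, the linear policy that plays $z$ on the guess and $0$ elsewhere is optimal from every state of the MDP indexed by $z$.

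To find $z$, fix two distinct keys and use the label $0$. For $a\ne0$, take the guess with $a$ at position $i$ and zeros elsewhere. Then $G$ holds for both keys exactly when $z_i=a$. So $2\ell A$ queries at level $L$ determine $z$.

The value of the resulting policy is $\rho$ from any state of level at most $\lambda$. From later states, the transitions are deterministic and $H$ queries give the value. The total cost is $O(AH)$.

**Bounding the Algorithm.** Draw $u$ and the words $f(v)$, $v\ne0$, independently and uniformly. In the null run, compute rewards as though $x=u$ were always false. This run is independent of $u$. It differs from the real run with probability at most $N'/A^\lambda\le1/32$.

Call a label *seen* if it is $0$ or occurs in a state queried in the null run. There are at most $N'+1$ seen labels. Reveal $f(v)$ when $v$ is first seen. Conditionally on the null run and these revealed words, the words $f(v)$ at unseen labels are still uniform.

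Now follow the output $\pi$ of the null run in a fresh MDP. Given $\pi$, the law of $(x,v,y)$ does not depend on $u$, $f$ or $z$. The event $G$ requires one of the following.

1. The key equals $u$. This has probability $A^{-\lambda}\le1/(32H)$.
2. The label is seen. This has probability at most $(N'+1)/(2A^\lambda)\le1/(32H)$.
3. The label is unseen, and $y_i\in\{z_i,f_i(v)\}$ for all $i$. This has probability at most $((2A-1)/A^2)^\ell\le A^{-\ell/3}\le1/(32H)$.

In the last item, $(2A-1)/A^2\le A^{-1/3}$ holds directly for $A=2$, and follows from $2/A\le A^{-1/3}$ for $A\ge3$.

Thus $\mathbb E[J(\pi)]\le3/(32H)$. By Markov's inequality, the real run scores more than $1/H$ with probability at most $3/32+1/32=1/8$. This holds for some fixed $(u,f)$. $\square$

### A.3 Proof of Corollary 2

Modify the preceding construction as follows. From level $L$ on, the state carries a register, which is initially blank. On each of the levels $L,\dots,H-2$, a blank register is filled with probability $\xi_{tr}$. It receives the value $\mathbf 1[G]$ and never changes again. The only reward is $1$ at level $H-1$, paid if the register holds $1$.

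The rewards are now common to all MDPs, and the transitions differ by at most $\xi_{tr}$. A state with a blank register at level $h\ge L$ has value
$$\mathbf 1[G]\big(1-(1-\xi_{tr})^{H-1-h}\big)$$
under every policy. Hence the same policies are optimal as before.

The solver can evaluate $\mathbf 1[G]$ for any $(x,v,y)$ by querying the corresponding state of level $L$ until the register is filled. This takes $1/\xi_{tr}$ queries in expectation. It finds $z$ as before, and one more evaluation gives the value of its policy.

The law of the response to a query depends on $(u,f,z)$ only through $\mathbf 1[G]$ at the queried state. Also, $J(\pi)$ is at most the probability of $G$. These are the only facts about the MDPs used in the null run argument, so it applies unchanged. $\square$

## B Upper Bound Proof Details

For a policy $\pi$ fixed on the levels below $h$, define
$$\Psi_h(\pi)=\mathbb E\Big[\sum_{t<h}R_M(s_t,a_t)+\widehat V^{s_h}_M\Big],$$
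where $M\sim\mathcal D$ and the trajectory follows $\pi$ in $M$. The quantity in brackets lies in $[0,1]$, because $\widehat V$ never exceeds the optimal value. Also $\Psi_H=J$. We use two lemmas, which are proved after the theorem.

**Lemma 1.** *Let $0<h'-h\le L$ and $\tau,\delta'\in(0,1)$. For a suitable $n=A^L\,{\rm poly}(A,H,d,1/\tau,\log(1/\delta'))$, the output $\pi'$ of Algorithm 1 satisfies*
$$\Psi_{h'}(\pi')\ge\sup_{\sigma\in\Pi}\Psi_{h'}(\pi\circ\sigma)-2\tau$$
*with probability at least $1-\delta'$. For action sequences, $n$ does not depend on $d$.*

**Lemma 2.** *Assume Condition 1 with $\xi_{tr}=0$, and fix $\pi$ below level $h$. Suppose a procedure draws $M\sim\mathcal D$ and returns $\sigma$ with*
$$\mathbb E[V_M^{s_h}(\sigma)]\ge\mathbb E[\widehat V_M^{s_h}]-\zeta,$$
*where $s_h$ is drawn independently by following $\pi$. Run it $\lceil\tau^{-1}\log(1/\delta')\rceil$ times. With probability at least $1-\delta'$, some run gives*
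$$J(\pi\circ\sigma)\ge\Psi_h(\pi)-\xi_r(H-h)-\zeta-\tau.$$

### B.1 Proof of Theorem 3

Set $\tau=\eta/(2H+6)$. We use at most $H+3$ high probability statements about the main procedure. Give each failure probability $\delta/(H+3)$, and assume that they all hold.

Let $\Pi$ be the action sequences in part (a) and in the deterministic case of (c). Otherwise let it be the linear policies. Write $J_\Pi=\sup_{\sigma\in\Pi}J(\sigma)$. With shared deterministic transitions, every policy is a mixture of action sequences whose weights do not depend on $M$. So for action sequences $J_\Pi=J^\star$.

Put $h_j=\min\{jL,H\}$, so that $h_{m+1}=H$. Starting from the empty policy $\pi^0$, let
$$\pi^j=\text{Extend}(\mathcal D,\pi^{j-1},h_{j-1},h_j).$$
Since $\widehat V^s_M\ge V^s_M(\sigma)-\beta$ for every $\sigma$, Lemma 1 gives
$$\Psi_L(\pi^1)\ge J_\Pi-\beta-2\tau.\tag{4}$$

Now assume Strong Proximity, and let $j\ge2$. Some member of $\Pi$ continues $\pi^{j-1}$ exactly as $\pi^\star$ does. This is $\pi^\star$ itself in the linear case. In the deterministic case, it is the action sequence of $\pi^\star$ from the one state that $\pi^{j-1}$ reaches. For this continuation,
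$$\begin{aligned}\Psi_{h_j}(\pi^{j-1}\circ\pi^\star)&\ge\mathbb E\Big[\sum_{t<h_{j-1}}R_M(s_t,a_t)+V_M^{s_{h_{j-1}}}(\pi^\star)\Big]-\beta\,\mathbf 1[h_j<H]\\&\ge\Psi_{h_{j-1}}(\pi^{j-1})-\alpha-\beta\,\mathbf 1[h_j<H].\end{aligned}\tag{5}$$
The first line uses $\widehat V^s_M\ge V^s_M(\pi^\star)-\beta$ at level $h_j$. The second uses $V^s_M(\pi^\star)\ge V_M^{s,\star}-\alpha\ge\widehat V^s_M-\alpha$ at level $h_{j-1}$. Both hold separately for each $M$ and $s$, so the transitions may depend on $M$.

Combining (4), (5) and Lemma 1 gives
$$\Psi_{jL}(\pi^j)\ge J_\Pi-\beta-(j-1)(\alpha+\beta)-2j\tau\qquad(1\le j\le m),\tag{6}$$
$$J(\pi^{m+1})\ge J_\Pi-m(\alpha+\beta)-2(m+1)\tau.\tag{7}$$

**Part (c).** This is (7), since $m+1\le H$.

**Part (a).** For $j\in\{1,m\}$, the policy $\pi^j$ reaches a single state at level $jL$. Draw $M$ and run the solver from this state. The value of the returned policy is $\widehat V$, so Lemma 2 applies with $\zeta=0$. By (6), one of the resulting candidates has
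$$J\ge J^\star-\beta-(j-1)(\alpha+\beta)-\xi_r(H-jL)-(2H+1)\tau.$$
Add $\pi^{m+1}$ to the candidates. By (1) and (7), the best one has $J\ge J^\star-\Delta(L)-(2H+1)\tau$.

By Hoeffding's inequality, polynomially many fresh episodes estimate $J$ within $\tau$ for every candidate. Returning the candidate with the best estimate loses at most $2\tau$ more.

**Part (b).** Compute only $\pi^1$. Inequality (4) did not use a shared policy, so $\Psi_L(\pi^1)\ge J_{\rm lin}-2\tau$.

Draw $M$, and extend $\pi^1$ one level at a time to level $H$, running Algorithm 1 on the point mass at $M$. Give each of these calls failure probability $\tau/H$. By SIO (a), the point mass satisfies Strong Proximity with $\alpha=0$ and a linear shared policy. So the argument for (5) applies with $\alpha=\beta=0$, and each successful call loses at most $2\tau$.

Subtracting the rewards earned before level $L$ shows that, with probability at least $1-\tau$, the resulting continuation $\sigma$ has
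$$\mathbb E_{s_L}[V_M^{s_L}(\sigma)]\ge\mathbb E_{s_L}[V_M^{s_L,\star}]-2H\tau.$$
Hence Lemma 2 applies with $\zeta=(2H+1)\tau$. Select among its candidates as in part (a). The total error is at most $\xi_r(H-L)+(2H+6)\tau$.

In every case we make polynomially many calls to Algorithm 1, which gives the stated cost. $\square$

### B.2 Proof of Lemma 1

We use the relative deviation inequality of Vapnik and Chervonenkis; see [BBL05, Theorem 5.1]. Let a class of events pick out at most $S$ different subsets of any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and put $\kappa=(\log S+\log(8/\delta'))/n$. With probability at least $1-\delta'$, every event $F$ in the class satisfies
$$|P_n(F)-P(F)|\le2\sqrt{\kappa\max\{P(F),P_n(F)\}}.\tag{8}$$

Let $F_\sigma$ be the event that an episode is marked and agrees with $\sigma$ on levels $h,\dots,h'-1$. With $p=A^{-(h'-h)}$, we have
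$$P(F_\sigma)=p\,\Psi_{h'}(\pi\circ\sigma)\le p.$$

For action sequences, $S\le A^L$. For linear policies, the actions at $2n$ states of one level are determined by the signs of at most $2nA^2$ linear functions of $\theta$. An arrangement of $r$ hyperplanes in $\mathbb R^d$ has at most $(2r+1)^d$ faces of all dimensions. This follows from the recursion $F(r,d)\le F(r-1,d)+2F(r-1,d-1)$ for the maximum number of faces. So $S\le(4nA^2+1)^{dL}$.

In both cases, an $n$ of the stated size gives $\kappa\le p\tau^2/16$. Then (8) forces $P_n(F_\sigma)\le4p$, and so
$$|P_n(F_\sigma)-P(F_\sigma)|\le4\sqrt{\kappa p}\le p\tau$$
for all $\sigma$. Algorithm 1 maximizes $P_n(F_\sigma)$, and the claim follows on dividing by $p$. $\square$

### B.3 Proof of Lemma 2

Let $M'\sim\mathcal D$ be independent of $(M,\sigma)$. Since transitions are shared, the trajectory of $\pi\circ\sigma$ has the same law in $M$ and $M'$. Its rewards on the last $H-h$ levels differ by at most $\xi_r(H-h)$ in total. Therefore
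$$\begin{aligned}\mathbb E[J(\pi\circ\sigma)]&\ge\mathbb E\Big[\sum_{t<h}R_{M'}(s_t,a_t)\Big]+\mathbb E[V_M^{s_h}(\sigma)]-\xi_r(H-h)\\&\ge\Psi_h(\pi)-\zeta-\xi_r(H-h).\end{aligned}$$
A random variable in $[0,1]$ is at least its mean minus $\tau$ with probability at least $\tau$. So all of the runs fall short with probability at most $\delta'$. $\square$

## C Tightness of the Exponents

Here we prove Corollary 3. We may assume that $H$ is large. Two facts follow from our theorems.

- If $\Delta(L)\le\epsilon-\Omega(1/H)$, Theorem 3(a) gives $\log Q\le L\log A+O(\log AH)$.
- If $\Delta(L)\ge\epsilon+2/H$, Theorem 1 gives $\log Q\ge L\log A-O(\log AH)$. When $N<1$, this holds trivially.

**Part (a).** Every Weak Proximity problem satisfies Strong Proximity with $\alpha=1$. Conversely, the instances of Theorem 1 satisfy Weak Proximity with suboptimality zero. So both facts apply with $\alpha=1$ and $\beta=0$, where
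$$\Delta(L)=\min\{1,\ c(1-L/H)\}.$$
If $c\le\epsilon$, take $L=1$. Otherwise, take $L=\lceil(1-\epsilon/c)H+1/c\rceil$ for the upper bound, and $L=\lfloor(1-\epsilon/c)H-2/c\rfloor$ for the lower bound.

**Part (b).** Put $\gamma=\alpha+\beta$. From (1),
$$\min\{1,\ c(1-L/H),\ \gamma(H/L-2)\}\ \le\ \Delta(L)\ \le\ \gamma H/L.$$
For the upper bound, take $L=\max\{1,\lceil\gamma H/(\epsilon-1/H)\rceil\}$.

For the lower bound, take $L=\lfloor\gamma H/(\epsilon+2\gamma+2/H)\rfloor$. If this is zero, there is nothing to prove. Otherwise $\gamma(H/L-2)\ge\epsilon+2/H$. Since $L=o(H)$ and $c>\epsilon$, we also have $c(1-L/H)\ge\epsilon+2/H$.

Both choices of $L$ equal $(1+o(1))\gamma H/\epsilon\pm O(1)$, which completes the proof. $\square$
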